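# Recursive Shortlists: A Near-Optimal Mixture of Many Learning Systems with Bandit Feedback and Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential learning systems are usually combined by running all of them and weighting their beliefs. This takes memory for every system and, in most constructions, feedback for every system in every round. We show that neither is necessary against an oblivious adversary. Let $K$ black-box systems have high-probability static regret bounds $R_1,\dots,R_K$, and let $R_\oplus(n)$ be the maximum of $\sum_iR_i(n_i)$ subject to $\sum_i n_i\le n$. Our mixture plays one belief per round, sees only the feedback of that belief, and stores $O(\log^4T)$ copies of the systems, however large $K$ is. Its expected regret is $\widetilde O(CR_\oplus(\lceil T/C\rceil))$ against every competitor with $C$ segments, without knowledge of $C$. For every choice of the bounds $R_i$, this is optimal up to logarithmic factors, even among algorithms that know $C$ and have unlimited memory.

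## I. Introduction

### A. Motivation

A learning system proposes a belief, incurs a loss and revises the belief. Its usual guarantee is static: it does almost as well as the best fixed belief in some class. Gokcesu and Gokcesu [1] showed how to make such a guarantee dynamic without looking inside the system. From static regret $O(T^{1-\alpha})$ with $\alpha\le1/2$, their Recursive Experts obtain regret $O(C^\alpha T^{1-\alpha})$ against $C$ unknown segments, using $O(\log T)$ copies.

That construction evaluates every copy in every round. A decision maker that must act on a belief to evaluate it cannot do so. If $K$ different systems are available, the construction must also store all of them.

Each restriction makes the other harder to handle. We have to play a system to judge it, which is costly when it is poor. We have to delete systems to save memory, and a deleted system loses what it has learned. We ask what regret remains possible under both restrictions.

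### B. Earlier Work

*1) Dynamic Environments:* Mixtures of restarted copies are studied in [2], [3]. The recursion of [1] also appears in [4], where it is shown to be optimal for every segmentation. The number of copies is reduced in [5], at some cost in regret. All of these give feedback to every copy.

For $K$-armed bandits, regret $\widetilde O(\sqrt{CKT})$ is classical when $C$ is known [6]. Zhang [7] recently obtained it for unknown $C$ against an oblivious adversary, with memory at least linear in $K$. This is impossible against an adaptive adversary [8]. The black-box reduction of Wei and Luo [9] treats stochastic environments that change over time.

*2) Mixtures with Bandit Feedback:* CORRAL [10] combines adversarial bandit algorithms that are stable under importance weighting. Regret balancing [11] combines black boxes in stochastic environments. Both store all their base algorithms.

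*3) Bounded Memory:* For $K$ fixed experts and full information, polylogarithmic memory allows regret $\widetilde\Theta(\sqrt{KT})$ [12]–[14]. Braverman et al. [15] obtain this rate on every interval with two queries per round. With one query they obtain $\widetilde O(KT^{2/3})$, improved in [16] to $\widetilde O(K^{1/3}T^{2/3})$. The static one-query problem is studied further in [17, App. D], and we claim no priority for that special case. In these works an expert is a fixed loss sequence, with no state to train or lose.

### C. Going From Fixed Experts to Learning Systems

Our main result, Theorem 3, handles stateful black boxes, bandit feedback, polylogarithmic memory and unknown changes together. For example, if $R_i(n)=d_i^\alpha n^{1-\alpha}$, the regret is
$$\widetilde O\Big(\big(C\textstyle\sum_i d_i\big)^\alpha T^{1-\alpha}\Big).$$
Thus the complexities $d_i$ add, while the memory is that of the largest single system, up to polylogarithmic factors. Theorem 1 gives a matching lower bound.

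The systems may have different exponents, and they receive unmodified feedback. To our knowledge, no earlier adversarial mixture of general learning systems attains this rate with polylogarithmically many stored copies, even for $C=1$.

### D. General Techniques

*1) Selection:* We use the dyadic tree of [1], with random starts as in [9]. From [13], [14] we take the idea of evicting sampled experts against a benchmark and asking what would have happened to the best expert. From [14] we also take random filters, which leave most experts without influence on the others. Our selection rule reduces each candidate to one number and passes a shortlist up the tree. Its analysis rests on a new conservation inequality (Lemma 8).

*2) Exploration:* As in [15], the data used for learning are collected separately from the output of the mixture. As in [10], a failing system is restarted at half its sampling rate, and negative regret pays for the restart. We also use a one-sided bet in the spirit of [18]. The principle that measured improvement should pay for faster exploration is from [7].

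### E. Organization

*1) Preliminaries:* Section II gives the model and the lower bound.

*2) One System:* Section III tests one system against a baseline at small cost.

*3) Many Systems:* Section IV schedules these tests in small memory.

*4) Near-Optimal Algorithm:* Section V supplies the baseline and proves the main theorem. Section VI concludes.

## II. Preliminaries

### A. Dynamic Problem

The horizon $T\ge2$ is known. Before play, nature fixes losses $l_t:\mathcal X\to[0,1]$ and arbitrary feedback maps $\lambda_t$ for $t\in[T]=\{1,\dots,T\}$. In round $t$ we play one belief $x_t$ and observe only $l_t(x_t)$ and $\lambda_t(x_t)$.

We are given classes $\mathcal X_1,\dots,\mathcal X_K\subseteq\mathcal X$. A competitor $u=(u_1,\dots,u_T)$ has *$C$ segments* if $[T]$ splits into at most $C$ intervals, on each of which $u$ is constant with value in some $\mathcal X_i$. The regret of a sequence $x$ is
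$$\mathrm{Reg}(x,u)=\sum_{t=1}^T\big(l_t(x_t)-l_t(u_t)\big).$$
Since the losses are fixed, $u$ may be the best such competitor in hindsight.

### B. Base Algorithms

For each $i$ we have a possibly randomized learning system. We may start a fresh copy, read its current belief, or delete it. In a round where its belief is played, we may also update it with that round's feedback. Memory means the state kept between rounds. The programs of the systems and the following bounds are read-only inputs.

**Assumption 1.** System $i$ has a known bound $R_i$ such that $R_i(1)\ge1$, $R_i(n)/\sqrt n$ is nondecreasing and $R_i(n)/n$ is nonincreasing. For every $v\in\mathcal X_i$ and all fixed rounds $t_1<t_2<\cdots$, the beliefs $y_t$ of a fresh copy updated in exactly these rounds satisfy, with probability at least $1-T^{-2}$,
$$\sum_{s=1}^n\big(l_{t_s}(y_{t_s})-l_{t_s}(v)\big)\le R_i(n)\quad\text{for all }n.$$

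This includes the rates considered in [1]. Replacing $R_i(n)$ by $\min\{R_i(n),n\}$, we assume $\sqrt n\le R_i(n)\le n$. With $R_i(0)=0$, define
$$R_\oplus(n)=\max_{n_1+\dots+n_K\le n}\ \sum_{i=1}^KR_i(n_i),\qquad R^*=C\,R_\oplus(\lceil T/C\rceil),$$
where the $n_i$ are nonnegative integers and $1\le C\le T$. Note that $R^*\ge\sqrt{CT}\ge C$.

### C. Best Performance Achievable with the Base Algorithms

**Theorem 1.** For all such $R_1,\dots,R_K$, $T$ and $C$, there are classes, systems and a family of loss sequences satisfying Assumption 1 on which every algorithm has worst-case expected regret $\Omega(R^*/\log T)$. The algorithm may know $C$ and have unlimited memory.

*Proof.* Put $\tau=\lceil T/C\rceil$ and $\delta=R_\oplus(\tau)/(2\tau)$, and let $(n_i)$ attain $R_\oplus(\tau)$. The indices with $R_i(n_i)\ge\delta n_i>0$ carry at least half of $R_\oplus(\tau)$. For these indices, put $k_i=\lfloor R_i(n_i)/\delta\rfloor\in[n_i,2T]$. Then $R_i(k_i)\ge\delta k_i$, and the two monotonicity conditions give
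$$R_i(n)\ge\delta\min\{n,\sqrt{k_in}\}.$$

Let these classes be disjoint sets of $2k_i$ arms, with no auxiliary feedback. Let every other class be a single one of these arms, which its system always plays. The total number of arms is $k\ge\max\{2,\tau\}$.

On $2k_i$ arms with losses in $[0,1]$, the anytime EXP3-IX algorithm has regret $O(\sqrt{k_in}\log T)$ at any given time $n$, with probability at least $1-T^{-3}$ [19, Thm. 1]. After rescaling and a union bound over $n$, it satisfies Assumption 1 for all losses in $[0,\delta']$, for some $\delta'=\Theta(\delta/\log T)$.

Take $C$ segments of length at least $L=\lfloor T/C\rfloor$, so that $\tau/2\le L\le k$. In each segment, give one independent uniformly random arm loss $0$ and all others loss $\delta'$. An algorithm plays that arm within the first $s$ rounds of the segment with probability at most $s/k$. Its expected regret is therefore at least
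$$C\delta'\sum_{s=1}^L(1-s/k)\ge C\delta'L/4=\Omega(R^*/\log T).\qquad\blacksquare$$

### D. Accuracy Scales

Until the proof of Theorem 3, let $T=2^h$. Let $\Lambda$ be the smallest power of two with $\Lambda\ge64h$, put $Q=\Lambda^3$, and assume $T\ge2Q$. We also assume $R^*<T$, since otherwise our regret bounds are trivial.

For $\Delta\in\{1,\frac12,\dots,\frac1T\}$, define
$$\nu_i(\Delta)=\max\{n\le T:R_i(n)\ge\Delta n\},\qquad D(\Delta)=\sum_iR_i(\nu_i(\Delta)).$$
Thus $D(\Delta)$ is the cost of training every system to accuracy $\Delta$. Call $\Delta$ *admissible* if $\sum_i\nu_i(\Delta)<T$.

**Lemma 1.** For admissible $\Delta$, with $\nu_i=\nu_i(\Delta)$ and $D=D(\Delta)$, and for every $n$,
$$\sum_{i:\nu_i\ge n}R_i(n)\le D\le R_\oplus(T)\le\Delta T+D,\qquad \sum_{i:\nu_i\ge n}R_i(n)^2\le2\Delta nD.\tag{1}$$
Moreover, some admissible $\Delta$ satisfies
$$\Delta T+CD\le3R^*.\tag{2}$$

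*Proof.* The first three inequalities follow, in order, from monotonicity, from $\sum_i\nu_i<T$, and from $R_i(n)\le\Delta n+R_i(\nu_i)$ for $n\le T$.

Since $\nu_i<T$, we have $R_i(\nu_i)\le R_i(\nu_i+1)<2\Delta\nu_i$. For $n\le\nu_i$, this gives $R_i(n)^2\le nR_i(\nu_i)^2/\nu_i\le2\Delta nR_i(\nu_i)$. Summing proves (1).

Let $\tau=\lceil T/C\rceil$, and let $\Delta$ be the smallest power of two exceeding $R_\oplus(\tau)/\tau$. It lies in $[1/T,1]$ because $R^*<T$. If $\sum_i\nu_i\ge\tau$, choose $n_i\le\nu_i$ with sum $\tau$. Then $R_\oplus(\tau)\ge\sum_iR_i(n_i)\ge\Delta\tau$, a contradiction. Hence $\Delta$ is admissible and $D\le R_\oplus(\tau)$. Also $\Delta T\le2R^*$. $\blacksquare$

### E. Expected Values vs High Probability

Write $w_+=\max\{w,0\}$ and $\sigma(n)=\lceil\Lambda\sqrt n\rceil$. Note that $e^{-\Lambda/3}\le T^{-30}$.

**Lemma 2.** Let $(Z_t)$ be a finite adapted sequence with conditional means $\bar Z_t$.

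(a) Suppose $|Z_t|\le2$ and the conditional second moments sum to at most $8n$, where $n\ge1$. Then $|\sum_t(Z_t-\bar Z_t)|\le\sigma(n)$, except with probability $2e^{-\Lambda/3}$.

(b) Suppose $Z_t\in[0,1]$. Then $\sum_t\bar Z_t\le2\sum_tZ_t+2\Lambda$, except with probability $e^{-\Lambda}$. The same bound holds for a single Poisson variable.

*Proof.* Freedman's inequality [20] bounds the probability in (a) by $2\exp(-\sigma^2/(16n+8\sigma/3))\le2e^{-\Lambda/3}$. In both cases of (b), the conditional mean of $e^{-Z_t}$ is at most $e^{-\bar Z_t/2}$. Apply Markov's inequality to $\exp\sum_t(\bar Z_t/2-Z_t)$. $\blacksquare$

## III. A Safe Trial of One Learning System

### A. Baselines and Requests

Fix a sampling rate $\gamma$ and a *baseline* $b_t$, which is a belief available at the start of round $t$. The *size* of an interval $I$ is $\gamma|I|$. The *gain* of a sequence $z$ on $I$ is
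$$G(z;I)=\gamma\sum_{t\in I}\big(l_t(b_t)-l_t(z_t)\big).$$
It is at most the size of $I$.

Our subroutines act through *requests*. A request names a belief and a probability. In each round at most one request is served, each with its stated probability, using fresh randomness.

Serving a request for $x$ means playing $x$. Its *profit* is $l_t(b_t)-l_t(x)$. To keep counters integral, we also draw a rounded loss $\tilde l\sim\mathrm{Bernoulli}(l_t(x))$.

### B. Restarting at Decreasing Rates

A trial of system $i$ runs on an interval $J$ of integer size $1\le n\le T/2$. Define its tolerance and its *price* by
$$a_i(n)=\lceil R_i(n)\rceil+6\sigma(n),\qquad c_i(n)=\Lambda a_i(n)\le13\Lambda^2R_i(n).\tag{3}$$
Both are nondecreasing in $n$. In this section we write $a=a_i(n)$ and $\sigma=\sigma(n)$.

> **Algorithm 1: Trial of system $i$ on $J$**
>
> Start a copy of system $i$. Set the phase $j=0$ and the counter $W=0$.
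>
> In each round $t\in J$, with $y_t$ the belief of the copy:
>
> 1. Set the *track* $z_t=y_t$ with probability $\min\{1,W_+/\sigma\}$, and $z_t=b_t$ otherwise. Request $z_t$ with probability $\gamma$.
> 2. *Training.* Request $y_t$ with probability $\gamma2^{-j}$. If served, update the copy and subtract $\tilde l$ from $W$.
> 3. *Reference.* Request $b_t$ with probability $\gamma2^{-j}$. If served, add $\tilde l$ to $W$.
> 4. If $W=-2a$, replace the copy by a fresh one, increase $j$ by one, and set $W=0$.
>
> At the end, delete the copy and return the *score* $g=\min\{n,\,2^j(W-4\sigma)_+\}$.

### C. Performance Analysis

Let the phases be $I_0,\dots,I_k$, with final counters $W_0,\dots,W_k$. Let $\xi_t\in\{-1,0,1\}$ be the change of $W$ in steps 2 and 3.

Define $\phi(0)=0$ and $\phi'(w)=\min\{1,w_+/\sigma\}$, so that $\phi(w)\ge(w-\sigma/2)_+$. Write $\phi'_t$ for the probability used in step 1. Since $\phi'$ is $1/\sigma$-Lipschitz,
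$$\sum_{t\in I_j}\phi'_t\xi_t\ge\phi(W_j)-\frac1{2\sigma}\sum_{t\in I_j}\xi_t^2.\tag{4}$$

*1) Accuracy of the Score:*

**Lemma 3.** Fix $v\in\mathcal X_i$. Each phase has a failure event of probability at most $2T^{-2}$, given the history at its start. If no phase fails, then:

(a) $G(z;J)\ge g$ whenever $g>0$;

(b) $g\ge G(v;J)-a_i(n)$.

Only (b) uses Assumption 1.

*Proof.* Consider phase $j$. Put $q=\gamma2^{-j}$, and let $\chi_t$ indicate a training round. Apply Lemma 2(a) to the following four sequences, set to zero outside the phase:
$$\chi_t,\qquad \xi_t^2,\qquad \phi'_t\xi_t-q\big(l_t(b_t)-l_t(z_t)\big),\qquad \xi_t+\chi_t\big(l_t(y_t)-l_t(v)\big).$$
Given the past and $b_t$, their means are $q$, at most $2q$, zero, and $q(l_t(b_t)-l_t(v))$, respectively.

Continue the indicators $\chi_t$ with independent $q$-coins after the phase ends. Each has conditional probability exactly $q$, even given the copy's whole random tape. The training rounds are thus independent of that tape, and Assumption 1 applies conditionally on them. The phase fails if this regret bound or one of the four concentration bounds fails.

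Suppose no phase fails. The second and third bounds, (4), and $2n+\sigma\le\sigma^2$ give
$$2^{-j}G(z;I_j)\ge(W_j)_+-2\sigma.$$
Hence $G(z;J)\ge2^k(W_k-4\sigma)$, which proves (a).

By the first bound, a copy is trained at most $n+\sigma$ times. Its regret is therefore at most $R_i(n+\sigma)\le R_i(n)+\sigma$. The fourth bound now gives
$$2^{-j}G(v;I_j)\le W_j+R_i(n)+2\sigma\le W_j-4\sigma+a.$$
For $j<k$, the right side is at most $-a$. Therefore
$$G(v;J)\le2^k(W_k-4\sigma)+2^ka-(2^k-1)a.$$
Together with $G(v;J)\le n$, this proves (b). $\blacksquare$

*2) Cost of the Trial:*

**Lemma 4.** Given the history at its start, the expected total profit of a trial is at least $\mathbb E[g]-c_i(n)$. This holds for any system, and also if the trial is ended and scored at a stopping time.

*Proof.* Reference requests have zero profit. The training profit has the same conditional mean as $\xi_t$, and $\sum_t\xi_t\ge-2a(k+1)$.

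Let $j(t)$ be the phase of round $t$. Each completed phase contains a training round, so
$$\mathbb E[2^k-1]\le\mathbb E\sum_t2^{j(t)}\chi_t\le n.$$
By Jensen's inequality, $\mathbb E[k]\le h$.

The track profit has the same conditional mean as $2^{j(t)}\phi'_t\xi_t$. Also $\mathbb E\sum_t2^{j(t)}\xi_t^2\le2n$. By (4), the expected track profit is at least $\mathbb E[2^k\phi(W_k)]-n/\sigma\ge\mathbb E[g]-a$. Finally, $2a(h+1)+a\le\Lambda a$. $\blacksquare$

## IV. A Polylog-memory Improvement of Any Baseline

We now build an *improver*. It outputs a sequence $b'$ with small dynamic regret, while its requests cost little more than playing $b$. The output $b'$ is computed online, but the improver does not play it.

### A. The Recursive Shortlists

Let $\gamma$ be a power of two in $[1/T,1/(2Q)]$. The improver owns a fixed part of $[0,1)$ of length $Q\gamma$. In each round it lays out its requests as disjoint subintervals of this part. A fresh uniform $U_t\in[0,1)$ decides which one is served.

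The baseline must not react to the improver. Precisely, $b_t$ is a function of $U_1,\dots,U_{t-1}$ and of randomness independent of all the $U_s$ and of the improver's coins.

The *nodes* are the dyadic subintervals of $[T]$ of sizes $1,2,\dots,\gamma T$. A non-leaf node $J$ has halves $J^-$ and $J^+$. A node opens before its first round and closes after its last, with children closing first.

An *entry* consists of a system index $i$, called its type, and an integer value. The value records a gain that was achievable by following some sequence of tracks. A closed node returns a *benchmark* $m(J)$ and a *shortlist* $P(J)$ of entries that beat it.

The improver keeps a *budget* $B$, initially $R_\oplus(T)$, which never decreases. The budget sets the rate at which new entries are created:
$$q_i(n,B)=\frac1{\Lambda^4}\sum_{\substack{\Delta\text{ admissible}\\ \nu_i(\Delta)\ge n}}\min\Big\{1,\frac B{\Delta T}\Big\}\frac{R_i(n)}{D(\Delta)}.\tag{5}$$

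> **Algorithm 2: Recursive Shortlists, at a node $J$ of size $n$**
>
> **Opening.** For each $i$, create an independent $\mathrm{Poisson}(q_i(n,B))$ number of new entries of type $i$. Start a trial on $J$ for each new entry. If $J$ is a right child, also start a trial on $J$ for each entry on the shortlist of its left sibling. Each trial uses the system given by its entry's type.
>
> **Each round.** The *options* of $J$ are the baseline, the tracks of the trials on $J$, and the pick of its open child, if any. Pick an option with probability proportional to $\exp(-\text{count}/\sqrt n)$. The pick of the root is the output $b'_t$.
>
> The baseline is also treated as a track, with one request of probability $\gamma$ shared by all nodes. Thus every option resolves to a track. If that track's request is served, add $\tilde l$ to the option's count, which starts at zero.
>
> **Closing.**
>
> 1. Set the *floor* $f(J)=\big(m(J^-)+m(J^+)-6\sigma(n)\big)_+$, or $f(J)=0$ at a leaf.
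> 2. Form the *candidates*. Here $i$ is an entry's type and $V$ is its previous value.
>    - An entry created at $J$, with score $g$, gets value $g-2c_i(n)$.
>    - An entry of $P(J^-)$, with score $g$ on $J^+$, gets value $V+g-2c_i(n)$.
>    - An entry of $P(J^+)$ gets value $m(J^-)+V-2c_i(n)$.
> 3. Mark each candidate independently with probability $1/\Lambda$. Let $m(J)$ be the maximum of $f(J)$ and the marked values.
> 4. Let $P(J)$ consist of the candidates with value greater than $m(J)$. Delete the others.
> 5. Add the *deposit* $m(J)-f(J)$ to $B$.

An *overflow* occurs if an opening creates, or a closing keeps, more than $\Lambda^2$ entries. The improver then halts, makes no more requests, and outputs the baseline.

By induction, the benchmark and all values at a node are at most its size. Hence the deposits total at most $(h+1)\gamma T\le T$, and $\log_2B$ increases by at most $h+1$ over the whole run.

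### B. Performance Analysis

Fix a competitor $u$ with $C$ segments, and fix $\Delta$ and $D=D(\Delta)$ satisfying (2). A *piece* is a maximal node contained in one segment. Its type is a fixed $i$ such that $\mathcal X_i$ contains the value of $u$ there.

A node that meets several segments is *split*. There are fewer than $C$ split nodes of each size, so there are at most $2C(h+1)$ pieces.

Call the run *regular* if there is no overflow, every trial satisfies Lemma 3(a), and every trial inside a piece of its own type satisfies Lemma 3(b) against $u$.

*1) Memory:*

**Lemma 5.** The improver has at most $Q$ simultaneous requests and $O(\Lambda^3)$ live entries and copies. The run is regular with probability $1-O(1/T)$.

*Proof.* At most $h+1$ nodes are open, each with at most $2\Lambda^2$ trials. This gives at most $6\Lambda^2(h+1)+1\le Q$ requests, and the memory bound.

By (1), the number of entries created at a node is Poisson with mean at most $1$. At a closing, order the candidates by decreasing value. Every kept candidate precedes the first marked one, so
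$$\Pr\big(|P(J)|>\Lambda^2\big)\le(1-1/\Lambda)^{\Lambda^2}\le e^{-\Lambda}.$$
There are at most $T/Q$ nodes, so overflow has probability $O(1/T)$.

At most $T$ trials are started, and at most one restart occurs per round. There are thus at most $2T$ phases. Lemma 3 and a union bound finish the proof. $\blacksquare$

*2) Cost of the Requests:* A surviving entry has already earned the price of its next trial. The budget pays for first trials.

**Lemma 6.** The expected total profit of the improver is at least $-R_\oplus(T)$.

*Proof.* Define the *excess* of a candidate at $J$ as its value minus $f(J)$. At a non-leaf node,
$$f(J)\ge m(J^-)+m(J^+)-c_i(n),\qquad m(J^\pm)\ge f(J^\pm)\ge0.$$
So in each of the three cases of step 2,
$$\text{new excess}\le\text{previous excess}+g-c_i(n).$$
Here the previous excess is zero in the first case, and $g=0$ in the third.

Consider the last node at which a given entry has positive excess. Its scores sum to at least that excess plus one price $c_i(\cdot)$ for each node visited up to then. Every trial after its first runs on the sibling of one of these nodes, and has that node's price. An entry that never has positive excess has only one trial, with nonnegative score.

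Each positive deposit equals the excess of an entry deleted at that node. Writing $B_{\rm end}$ for the final budget, we obtain
$$\sum_{\text{trials}}(g-\text{price})\ge B_{\rm end}-R_\oplus(T)-\sum_{\text{first trials}}\text{price}.\tag{6}$$

By (1), (3) and (5), the conditional expected price of the first trials at an opening is at most
$$\sum_iq_i(n,B)c_i(n)\le\frac{26(h+1)}{\Lambda^2}\cdot\frac{nB}T.$$
The node sizes sum to at most $(h+1)T$. Also $B\le B_{\rm end}$ and $26(h+1)^2\le\Lambda^2$. The last sum in (6) therefore has expectation at most $\mathbb E[B_{\rm end}]$. Take expectations in (6) and apply Lemma 4. $\blacksquare$

*3) Mixture Redundancy:*

**Lemma 7.** With probability $1-O(1/T)$,
$$G(b';[T])\ge m([T])-3\sigma(\gamma T).$$

*Proof.* Fix a node $J$ of size $n$, and write $\sigma=\sigma(n)$. Let $\pi_t$ be its distribution over options, $p_t$ its pick, and $\hat l_t(e)\in\{0,1\}$ the increment of the count of option $e$. Put $S=\sum_{t\in J}\langle\pi_t,\hat l_t\rangle$.

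Apply Lemma 2(a) to each sequence $\hat l_t(e)$ and to the mean-zero sequence $\langle\pi_t,\hat l_t\rangle-\gamma l_t(p_t)$. With probability $1-O(1/T)$, for all nodes and options,
$$\sum_t\hat l_t(e)\le\gamma\sum_tl_t(e_t)+\sigma,\qquad \Big|S-\gamma\sum_tl_t(p_t)\Big|\le\sigma,$$
where $e_t$ is the belief of option $e$. In particular, $S\le n+\sigma$. The standard second-order bound for exponential weights gives
$$S-\sum_t\hat l_t(e)\le\sqrt n\ln(2\Lambda^2+2)+\frac S{2\sqrt n}\le\sigma.$$
Hence $G(p;J)\ge G(e;J)-3\sigma$ for every option $e$.

Assume also that the run is regular. Let $M(J)$ be the maximum of $m(J)$, the candidate values at $J$, and the scores of all trials on $J$. We show by induction that some option of $J$ has gain at least $M(J)$. This implies $G(p;J)\ge M(J)-3\sigma(n)$, which proves the lemma at the root.

The baseline has gain zero. By Lemma 3(a), each positive score is attained by its track. This covers all scores, the values of new entries, and a zero floor.

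By induction, the child option has gain at least $M(J^-)+M(J^+)-6\sigma(n)$. This covers a positive floor and the other two kinds of candidate. Finally, $m(J)$ is either the floor or a candidate value. $\blacksquare$

*4) Recursive Regret:* It remains to compare the benchmarks with $u$. For a piece $A$ of type $i$ and size $n_A$, put
$$\rho_A=\big(G(u;A)-m(A)\big)_+.$$
We show that a large $\rho_A$ forces many nodes at which a new entry of type $i$ would survive.

Define thresholds from $A$ downward. Set $\theta(A)=m(A)+\rho_A/2$. For a non-leaf node $J\subseteq A$ of size $n$, set
$$\begin{aligned}\theta(J^-)&=\max\{m(J^-),\ \theta(J)-G(u;J^+)+3c_i(n)\},\\ \theta(J^+)&=\theta(J)-m(J^-)+3c_i(n).\end{aligned}\tag{7}$$
Let $w(J)=G(u;J)-\theta(J)$. Call a node $J\subseteq A$ of size $n$ *promising* if $w(J)>3c_i(n)$. Let $Y_A$ be the sum of $R_i(n)$ over the promising nodes of $A$ whose size $n$ is at most $\nu_i(\Delta)$.

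**Lemma 8.** In a regular run, the following hold.

(a) An entry of type $i$ that is created at a promising node and is never marked belongs to $P(A)$, with value greater than $m(A)+\rho_A/2$.

(b) $\rho_A=O\big(\Lambda^2(D+\Lambda\Delta n_A+Y_A)\big)$.

*Proof.* (a) First, $\theta(J)\ge m(J)$ for every $J\subseteq A$. This is immediate for $A$ and for left children. For right children it follows by induction from $m(J)\ge m(J^-)+m(J^+)-c_i(n)$. So a candidate whose value exceeds the threshold is kept.

By Lemma 3(b), an entry created at a promising node $J$ has value at least $G(u;J)-3c_i(n)>\theta(J)$.

Now let an entry have value $V$ above the threshold at a child of $J$. Coming from $J^-$, its new value is at least $V+G(u;J^+)-3c_i(n)$. Coming from $J^+$, its new value is at least $V+m(J^-)-3c_i(n)$. By (7), both exceed $\theta(J)$. Induction up to $A$ proves (a).

(b) If the second term attains the maximum in (7), then $w(J^-)=w(J)-3c_i(n)$. Otherwise $\theta(J^-)=m(J^-)$, and $w(J^-)+w(J^+)=w(J)-3c_i(n)$. In both cases,
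$$w(J)\le3c_i(n)+w(J^-)_++w(J^+)_+.\tag{8}$$
A leaf has $w\le1$ and is not promising. Use (8) at promising nodes, and $w(J)\le3c_i(n)$ at the others. Writing $n_J$ for the size of $J$, induction gives
$$w(A)\le3c_i(n_A)+6\sum_{J\subseteq A\text{ promising}}c_i(n_J).$$

If $\rho_A>0$, then $w(A)=\rho_A/2$. Bound the prices by (3). We have $R_i(n_A)\le\Delta n_A+D$. Nodes with $n_J>\nu_i(\Delta)$ have $R_i(n_J)<\Delta n_J$, so they contribute at most $(h+1)\Delta n_A$ in total. The remaining nodes contribute $Y_A$. $\blacksquare$

*5) Number of Promising Nodes:* Shortlists are short, so promising nodes cannot be numerous when the creation rate is high. When the rate is low, they make the budget grow geometrically.

**Lemma 9.** With probability $1-O(1/T)$, the run is regular and
$$\sum_{A:\rho_A>D}Y_A=O\big(\Lambda^8(\Delta T+CD)\big).$$

*Proof.* Let $B_J$ be the budget when $J$ opens, and $B'_J$ the budget just before its deposit.

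*Step 1: growth of the budget.* Let $e_J$ be the largest positive excess at $J$, or zero if there is none. Select a best candidate before the marks are drawn. With conditional probability $1/\Lambda$ it is marked, and the deposit is then $e_J$. In that case $\log_2B$ increases by at least $\min\{1,e_J/B'_J\}$.

The total increase is at most $h+1$. By Lemma 2(b), except with probability $e^{-\Lambda}$,
$$\sum_J\min\{1,e_J/B'_J\}\le\Lambda\big(2(h+1)+2\Lambda\big)\le3\Lambda^2.\tag{9}$$

*Step 2: silent entries.* We describe the same random run in another way. When an entry is created, draw its marks for that node and all its ancestors. Call the entry *silent* if none of these marks is set. This has probability at least $(1-1/\Lambda)^{h+1}\ge1/2$. By Poisson splitting, silent and non-silent entries are created in independent Poisson numbers, given the past.

In each round, lay out the baseline request and the requests of non-silent entries first. The layout does not affect the law of the run, because $U_t$ is uniform and the baseline does not react to the improver.

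With this layout, silent entries affect neither the trials of non-silent entries, nor the benchmarks, nor the budget, except by causing an overflow. They do affect the picks, but picks influence no request and no closing.

We can therefore generate the run in two passes.

- First generate the *core*: all $U_t$, the baseline, and the history of the non-silent entries, as if no silent entries existed.
- Then create the silent entries, in independent Poisson numbers whose means are determined by the core's budgets, and run their trials and the picks.

The result has the law of the true run up to its first overflow.

The quantities $\rho_A,Y_A,B_A,B'_A$ and the promising nodes can all be computed from the core. For a piece $A$ of type $i$, let $N_A$ count the silent entries of type $i$ created at its promising nodes. If the core itself overflows, set all $N_A=\rho_A=0$.

Given the core, the $N_A$ are independent Poisson variables. When the core does not overflow, (5) shows that their means satisfy
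$$\mu_A\ge\frac1{2\Lambda^4}\min\Big\{1,\frac{B_A}{\Delta T}\Big\}\frac{Y_A}D.\tag{10}$$

Put $\beta_A=\min\{1,\rho_A/(2B'_A)\}$, and apply Lemma 2(b) given the core. With probability $1-O(1/T)$, we have $\mu_A\le2N_A+2\Lambda$ for all $A$, and
$$\sum_A(1-e^{-\mu_A})\beta_A\le2\sum_A\mathbf 1\{N_A\ge1\}\beta_A+2\Lambda.$$

Intersect these events with (9) and regularity. Lemma 8(a) gives $N_A\le|P(A)|\le\Lambda^2$. It also gives $e_A\ge\rho_A/2$ whenever $N_A\ge1$. Using $\mu\le(1+\mu)(1-e^{-\mu})$, we conclude that
$$\mu_A\le4\Lambda^2\ \text{ for all }A,\qquad\sum_A\mu_A\beta_A=O(\Lambda^4).\tag{11}$$

*Step 3: summation.* Recall that $B_A\ge R_\oplus(T)\ge D$. Divide the pieces with $\rho_A>D$ into three groups, and use (10) and (11).

- If $B_A\ge\Delta T$, then $Y_A\le8\Lambda^6D$. There are $O(C\Lambda)$ such pieces.
- If $B_A<\Delta T$ and $B'_A>2B_A$, then $Y_A\le8\Lambda^6\Delta T$. Pieces are disjoint in time and the budget doubles in each of these, so there are at most $h+1$ of them.
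- Otherwise $\beta_A\ge D/(4B_A)$, so $\mu_A\beta_A\ge Y_A/(8\Lambda^4\Delta T)$. These pieces contribute $O(\Lambda^8\Delta T)$ in total.

Adding the three contributions proves the lemma. $\blacksquare$

*6) Total Regret of the Output:*

**Theorem 2.** For every baseline as above and every competitor $u$ with $C$ segments,
$$\gamma\,\mathbb E[\mathrm{Reg}(b',u)]=O(\Lambda^{10}R^*).$$

*Proof.* Work on the events of Lemmas 7 and 9. Their complement contributes $O(1)$ to the expectation.

The pieces and the split leaves partition $[T]$. On each split leaf, $G(u;\cdot)\le1$ and $m\ge0$. At every other split node, $m(J)\ge m(J^-)+m(J^+)-6\sigma(n_J)$. By Cauchy–Schwarz, the sum of $\sqrt{n_J}$ over the split nodes of one size is at most $\sqrt{CT}$. Lemma 7 therefore gives
$$\gamma\,\mathrm{Reg}(b',u)=G(u;[T])-G(b';[T])\le\sum_A\rho_A+C+O(\Lambda^2\sqrt{CT}).$$

The pieces with $\rho_A\le D$ contribute $O(C\Lambda D)$. By Lemmas 8(b) and 9, the others contribute $O(\Lambda^{10}(\Delta T+CD))$. Now use (2) and $C\le\sqrt{CT}\le R^*$. $\blacksquare$

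## V. A Polylog-memory Near-Optimal Algorithm

### A. Recursion over Sampling Rates

An improver explores cheaply only relative to its baseline, so the baseline must already be good. We obtain it from another improver running at half the rate. The slower improvers have worse outputs, but those outputs are played proportionally less often.

> **Algorithm 3: The Complete Mixture**
>
> Let $\gamma_r=2^r/T$ for $r=0,\dots,H$, where $\gamma_H=1/(2Q)$. Give improver $r$ the rate $\gamma_r$ and its own part of $[0,1)$, of length $Q\gamma_r$. These lengths sum to $1-Q/T$. Let $b^0$ be any constant belief.
>
> In each round:
>
> 1. For $r=0,\dots,H$, give $b^r_t$ to improver $r$. Obtain its requests and its output $b^{r+1}_t$.
> 2. Draw $U_t$. If it falls in a request, serve that request.
> 3. If it falls elsewhere in the part of improver $r$, play $b^r_t$. If it falls in no part, play $b^0_t$.

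No improver influences one with a smaller index. Each baseline therefore meets the requirement of Section IV-A. The algorithm does not use $C$.

### B. Performance Analysis

**Theorem 3.** Under Assumption 1, one algorithm satisfies, for every $1\le C\le T$ and every competitor $u$ with $C$ segments,
$$\mathbb E[\mathrm{Reg}(x,u)]=O\big(C\,R_\oplus(\lceil T/C\rceil)\log^{14}T\big).$$
In each round it plays one belief and updates at most one copy. It stores $O(\log^4T)$ copies and $O(\log^4T\,\log(KT))$ additional bits. All implied constants are universal.

*Proof.* First let $T=2^h\ge2Q$, and run Algorithm 3. A round belongs to improver $r$ with probability $Q\gamma_r$. In such a round, our loss is $l_t(b^r_t)$ minus the profit of the served request, if there is one. By Lemma 6,
$$\mathbb E[\mathrm{Reg}(x,u)]\le Q+\sum_{r=0}^H\Big(Q\gamma_r\,\mathbb E[\mathrm{Reg}(b^r,u)]+R_\oplus(T)\Big).$$

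For $r=0$, we have $\gamma_0\mathrm{Reg}(b^0,u)\le1$. For $r\ge1$, Theorem 2 and $\gamma_r=2\gamma_{r-1}$ give $\gamma_r\mathbb E[\mathrm{Reg}(b^r,u)]=O(\Lambda^{10}R^*)$. Lemma 1 gives $R_\oplus(T)\le3R^*$. Since $Q=\Lambda^3$ and $H\le h$, the total is $O(\Lambda^{14}R^*)$.

Each live entry stores a type, at most one copy, and $O(1)$ integers of $O(\log T)$ bits. Each open node stores $O(1)$ further integers, and each improver stores its total deposit. Lemma 5 gives the memory bound.

For general $T$, split the horizon according to its binary expansion and run the algorithm separately on each stretch. Stretches too short for the construction have bounded total length and may be played arbitrarily. So may stretches shorter than $C$, whose total length is below $2C$.

It remains to sum the bounds over the other stretches. For any integer $k\ge1$, scaling an allocation by $k$ gives $R_\oplus(kn)\ge\sqrt k\,R_\oplus(n)$. Hence a stretch of length $T'\ge C$ has
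$$R_\oplus(\lceil T'/C\rceil)=O\big(\sqrt{T'/T}\big)\,R_\oplus(\lceil T/C\rceil).$$
The lengths $T'$ are distinct powers of two, so these factors sum to $O(1)$. $\blacksquare$

**Remark 1.** The proof uses the regret guarantee of system $i$ only on the segments of type $i$, and only against the value of $u$ there. The other systems may violate their stated bounds arbitrarily.

**Corollary 1.** If $R_i(n)=d_i^\alpha n^{1-\alpha}$ with $d_i\ge1$ and $0<\alpha\le1/2$, the expected regret is $\widetilde O\big((C\sum_id_i)^\alpha T^{1-\alpha}\big)$ for all $C$ simultaneously.

*Proof.* Hölder's inequality gives $R_\oplus(n)\le(\sum_id_i)^\alpha n^{1-\alpha}$. $\blacksquare$

**Corollary 2.** The following bounds hold for unknown $C$.

(a) Suppose the domain is a disjoint union of $K$ compact convex sets of diameter at most $1$, and each loss is convex on each set. Suppose we observe the loss and a subgradient of norm at most $1$ at the played point. Then regret $\widetilde O(\sqrt{CKT})$ is attainable while storing $O(\log^4T)$ points.

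(b) For $K$-armed bandits, regret $\widetilde O(\sqrt{CKT})$ is attainable with $O(\log^4T\,\log(KT))$ bits.

(c) For $N$ experts with full information and $1\le M\le N$, regret $\widetilde O(\sqrt{CNT/M})$ is attainable while storing $\widetilde O(M)$ numbers.

*Proof.* Apply Corollary 1 with $\alpha=1/2$. For (a), run online gradient descent on each set, which has regret $O(\sqrt n)$ [21]. For (b), let system $i$ always play arm $i$. For (c), form $\lceil N/M\rceil$ groups and run exponential weights with decreasing learning rate in each. With probability $1-T^{-2}$, its regret is $O(\sqrt{n\log(MT)})$ for all $n\le T$ [22]. $\blacksquare$

Up to logarithmic factors, (b) gives the guarantee of [7] in polylogarithmic memory, and the case $C=1$ of (c) is the oblivious trade-off of [14].

## VI. Conclusion

We have determined, up to logarithmic factors, the minimax regret of a mixture of black-box learning systems with bandit feedback in a dynamic environment. It is $CR_\oplus(\lceil T/C\rceil)$. Attaining it requires neither the number of segments nor more than $O(\log^4T)$ stored copies.

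The oblivious adversary is essential. Against an adaptive one, sublinear regret requires roughly $\sqrt K$ memory even for fixed experts [14], and optimal adaptation to $C$ is impossible [8].

Our guarantee is in expectation, and it assumes known high-probability bounds for the systems. Unlike the bound of [1], it carries a large logarithmic factor, which we have not optimized. We leave open the smallest such factor and the smallest number of stored copies.
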